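# A Short Proof of the Coverage Guarantees for Conformal Prediction with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Pappas and Hassani (2024) introduced Partition Learning Conformal Prediction (PLCP), which learns $m$ groups of covariates and one score threshold per group. Their main theorem bounds its conditional coverage error in finite samples. We give a short, self-contained proof of this theorem under the same assumptions. Two observations replace the two discretizations of the real line in the original proof. At a fixed level of the score, the thresholds only select a subset of the groups, so they need no net. And thresholds drawn at random approximate the conditional quantile by exchangeability, so no truncated grid has to be built. The resulting bound has smaller constants, and $m\ln 2$ in place of $m\ln n$.

## 1 Introduction

Let $(X,Y)$ be a covariate and a label with joint law $\mathcal D$ on $\mathcal X\times\mathcal Y$, and fix $\alpha\in(0,1)$. Conformal prediction turns $n$ calibration samples into sets $C(x)\subseteq\mathcal Y$ that should contain the label with probability $1-\alpha$. One would like
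$$\operatorname{cov}(x)=\Pr[Y\in C(X)\mid X=x]$$
to equal $1-\alpha$ at every $x$. Informative sets cannot guarantee this without assumptions on $\mathcal D$ (Vovk, 2012; Lei and Wasserman, 2014). Kiyani, Pappas and Hassani (2024), cited below as KPH, therefore study the mean squared conditional error
$$\operatorname{MSCE}(C)=\mathbb E\big[(\operatorname{cov}(X)-(1-\alpha))^2\big].$$

Their algorithm, PLCP, fits a soft partition from a class $\mathcal H$ together with $m$ thresholds. They prove that its MSCE is, with high probability, of order at most
$$\sqrt{\frac{m\ln n+\text{complexity}(\mathcal H)}{n}}+\frac1{\sqrt m}+\lambda_{\mathcal H},$$
where $\lambda_{\mathcal H}$ is the approximation gap of the class. The term $m\ln n$ pays for a net over the thresholds. A small example shows why that net is unnecessary.

**Example.** Take two groups with thresholds $0.3$ and $0.8$, and let a level $t$ move from $0$ to $1$. The set of groups whose threshold exceeds $t$ is first $\{1,2\}$, then $\{2\}$, then empty. Whatever the thresholds are, at each level this set is one of only four subsets. Up to a constant, the PLCP objective is an integral over $t$ of a quantity that depends on the thresholds only through this subset. A union bound over four subsets, taken inside the integral, therefore controls all pairs of thresholds at once.

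**Theoretical Contributions.** We prove the main result of KPH (their Theorem 3.11 and Corollary 3.12) for all $m,n\ge1$, together with the infinite-data result on which it rests. We use none of their lemmas, and the only concentration tool is Hoeffding's lemma. The two proofs compare as follows.

| Step | KPH | This paper |
|---|---|---|
| Approximation by $m$ thresholds | Truncation, a grid, a separate tail cell, a tail estimate, and optimization of the truncation radius | Exchangeability of $m+1$ random points |
| Uniformity over thresholds | A net of $[0,1]^m$, a covering lemma, a Lipschitz lemma, and a perturbation lemma in two variables | The $2^m$ subsets of the groups |
| From loss to coverage | A gradient step and a smoothness estimate | The chain rule for a square |

We keep from KPH the usual split of the error into estimation and approximation, and the net of $\mathcal H$ whose size appears in the statement.

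### 1.1 Related Work

**Conditional Coverage and the Pinball Loss.** The algorithm, the MSCE and the guarantees reproved here are due to KPH, whose proof is the only earlier one we know. Plassier et al. (2025) give a pointwise form of the inequality between coverage error and excess pinball loss. Chen and Li (2026) refine this relation using a density-weighted loss. Both works analyze other algorithms. We include a proof of the inequality for completeness and do not claim it as new.

**Integral Representations.** Writing the pinball loss as an integral over levels is classical. It appears in the identity of Knight (1998) and in the mixture representations of Ehm et al. (2016). The closest precedent is Langford, Oliveira and Zadrozny (2006), who reduce quantile regression to one classification problem per level. The integral in (3) below is their equation (3); see also Steinwart and Christmann (2011). Our use of the representation is to make the empirical process of PLCP finite at each level.

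**Random Quantization.** KPH note that their infinite-data theorem is a statement about quantization. Random codebooks are a standard tool there (Graf and Luschgy, 2000; Yukich, 2008), and finer constructions going back to Pierce (1970) give the faster order $1/m$, which we do not need. We adapt the symmetry argument for expected nearest-neighbor distances (Biau and Devroye, 2015, Chapter 2) to the asymmetric pinball loss. We combine it with the elementary comparison of range and standard deviation (Thomson, 1955).

## 2 Algorithm

**Preliminaries and Notations.** Fix a conformity score $S(x,y)$, and write $S=S(X,Y)$ and $S_j=S(X_j,Y_j)$. All functions are assumed measurable. The average over the calibration pairs $(X_j,S_j)$, $j\le n$, is denoted by $\mathbb E_n$.

Let $F_x$ be the distribution function of $S$ given $X=x$, and let $Q(x)$ be a $(1-\alpha)$-quantile of $F_x$. This is $q_{1-\alpha}(x)$ in KPH. Put $\sigma^2=\operatorname{var}(Q(X))$. The pinball loss is
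$$\ell_\alpha(q,s)=\alpha(q-s)_++(1-\alpha)(s-q)_+ .$$
Integrating its slope in the first argument gives
$$\ell_\alpha(q,s)-\ell_\alpha(r,s)=\int_r^q\psi_t(s)\,dt,\qquad \psi_t(s)=\mathbf 1\{s\le t\}-(1-\alpha).\tag{1}$$

**The Algorithm.** Let $\Delta_m^{\mathcal X}$ be the set of maps $h=(h^1,\dots,h^m)$ from $\mathcal X$ to the probability simplex, and fix $\mathcal H\subseteq\Delta_m^{\mathcal X}$. PLCP computes
$$(h^*,\boldsymbol q^*)\in\operatorname*{argmin}_{h\in\mathcal H,\ \boldsymbol q\in\mathbb R^m}\ \mathbb E_n\Big[\sum_{i=1}^m h^i(X)\,\ell_\alpha(q_i,S)\Big].\tag{2}$$
A pair $(h,\boldsymbol q)$ defines the set $C_{h,\boldsymbol q}(x)=\{y:S(x,y)\le q_i\}$, where $i$ is drawn from $h(x)$ with fresh randomness. The output is $C^*=C_{h^*,\boldsymbol q^*}$. Coverage is computed with the calibration data held fixed.

**Remark 2.1.** When the scores lie in $[0,1]$, clipping a threshold to $[0,1]$ never increases the loss. We may then restrict every minimization to $\boldsymbol q\in[0,1]^m$. As in the proof of KPH, we take $\boldsymbol q^*$ in this cube. See also Remark A.1.

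## 3 Theoretical Results

This section states the guarantees, and Appendix B proves them. The assumptions are those of KPH.

**Assumption 3.1.** The calibration samples are independent with law $\mathcal D$.

**Assumption 3.2.** The score takes values in $[0,1]$.

**Assumption 3.3.** For almost every $x$, the function $F_x$ is $L$-Lipschitz.

### 3.1 Infinite data

By (1), the excess loss of a threshold $q$ at the point $x$ is
$$e_x(q):=\mathbb E\big[\ell_\alpha(q,S)-\ell_\alpha(Q(x),S)\mid X=x\big]=\int_{Q(x)}^q\big(F_x(t)-(1-\alpha)\big)\,dt.\tag{3}$$
The integrand lies in $[0,\alpha]$ to the right of $Q(x)$, and in $[\alpha-1,0]$ to the left. Hence
$$0\le e_x(q)\le\ell_\alpha(q,Q(x)).\tag{4}$$
The theorems of KPH bound the excess risk
$$\mathcal E(h,\boldsymbol q)=\mathbb E\Big[\sum_{i=1}^m h^i(X)\,\ell_\alpha(q_i,S)-\ell_\alpha(Q(X),S)\Big]=\mathbb E\Big[\sum_{i=1}^m h^i(X)\,e_X(q_i)\Big].$$
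It is nonnegative by (4), so the absolute values in their statements can be dropped. It also controls coverage.

**Proposition 3.4.** *Under Assumption 3.3, every pair $(h,\boldsymbol q)$ satisfies*
$$\operatorname{MSCE}(C_{h,\boldsymbol q})\le 2L\,\mathcal E(h,\boldsymbol q).$$

The next theorem bounds the cost of using only $m$ thresholds.

**Theorem 3.5.** *For every distribution with $\sigma<\infty$ and every $m\ge1$,*
$$\mathcal E_m:=\inf_{h\in\Delta_m^{\mathcal X},\ \boldsymbol q\in\mathbb R^m}\mathcal E(h,\boldsymbol q)\ \le\ \sigma\sqrt{\frac2{m+1}}.$$

Combining the two statements gives the following.

**Corollary 3.6.** *Under Assumption 3.3, the sets $C_\infty$ of any pair attaining $\mathcal E_m$ satisfy $\operatorname{MSCE}(C_\infty)\le 2L\sigma\sqrt{2/(m+1)}$.*

These results imply Theorem 3.6 and Corollary 3.7 of KPH, which have $2/\sqrt{m-1}$ in place of $\sqrt{2/(m+1)}$.

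### 3.2 Finite data

Write $\mathcal N(T,d,\varepsilon)$ for the smallest size of a subset of $T$ that has a point within distance $\varepsilon$ of every point of $T$. Set
$$d(h,g)=\sup_{x}\sum_{i=1}^m|h^i(x)-g^i(x)|,\qquad N=\mathcal N(\mathcal H,d,1/n).$$
We assume $N<\infty$, since otherwise the bounds are vacuous. The approximation gap of the class is
$$\lambda_{\mathcal H}=\inf_{h\in\mathcal H,\ \boldsymbol q\in\mathbb R^m}\mathcal E(h,\boldsymbol q)-\mathcal E_m .$$

**Theorem 3.7.** *Let $m,n\ge1$ and $\delta\in(0,1)$. Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$,*
$$\mathcal E(h^*,\boldsymbol q^*)\le 6\sqrt{\frac{\ln(2/\delta)+m\ln2+\ln N}{n}}+\sigma\sqrt{\frac2{m+1}}+\lambda_{\mathcal H}.$$
*If Assumption 3.3 also holds, then on the same event $\operatorname{MSCE}(C^*)$ is at most $2L$ times the right-hand side.*

In particular, we recover the main result of KPH with its original constants.

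**Corollary 3.8.** *Let $B$ be either $\ln\mathcal N([0,1]^m,\|\cdot\|_\infty,1/n)$ or $m\ln n$. Theorem 3.7 remains true with its right-hand side replaced by*
$$10\sqrt{\frac{\ln(2/\delta)+B+\ln N}{n}}+\frac{2\sigma}{\sqrt m}+\lambda_{\mathcal H}.$$

The risk bound with the first choice of $B$ is Theorem 3.11 of KPH, whose proof specifies $\mathcal V=[0,1]^m$ and $\epsilon_2=1/n$. The MSCE bound with the second choice is their Corollary 3.12.

### 3.3 Fallback Coverage Guarantees

For every $G\subseteq\mathcal X$ of positive probability, the Cauchy–Schwarz inequality gives
$$\big|\Pr[Y\in C(X)\mid X\in G]-(1-\alpha)\big|\le\sqrt{\frac{\operatorname{MSCE}(C)}{\Pr[X\in G]}}.$$
As in KPH, the bounds above therefore yield coverage guarantees on every such group. The choice $G=\mathcal X$ gives the marginal guarantee.

## A Remarks

**Remark A.1.** A minimizer of (2) automatically has $q_i^*\in[0,1]$ whenever group $i$ has positive weight on the calibration data. Remark 2.1 only breaks ties for the other groups, whose thresholds (2) leaves arbitrary. Under Assumptions 3.2 and 3.3 we have $F_x(0)=0$ and $F_x(1)=1$, so clipping does not change coverage. The MSCE bounds thus hold for every minimizer in $\mathbb R^m$.

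**Remark A.2.** Suppose $\mathcal H$ is closed under relabeling the groups. Then we may sort the thresholds in decreasing order, and only the subsets $\{1,\dots,k\}$, $0\le k\le m$, occur in the proof of Theorem 3.7. The term $m\ln2$ becomes $\ln(m+1)$.

## B Proofs of Section 3

**Proof of Proposition 3.4.** Fix $x$ such that $F_x$ is $L$-Lipschitz, and put $u=F_x-(1-\alpha)$. Then $u$ is absolutely continuous, $u(Q(x))=0$, and $0\le u'\le L$ almost everywhere. If $I$ is the interval between $Q(x)$ and $q$, then (3) gives
$$u(q)^2=2\int_I|u|\,u'\le 2L\int_I|u|=2L\,e_x(q).$$
By Jensen's inequality,
$$(\operatorname{cov}(x)-(1-\alpha))^2=\Big(\sum_i h^i(x)\,u(q_i)\Big)^2\le 2L\sum_i h^i(x)\,e_x(q_i).$$
Take the expectation over $X$. ∎

**Proof of Theorem 3.5.** Let $Q_0,\dots,Q_m$ be independent copies of $Q(X)$, and put
$$c_k=\min_{i\ne k}\ell_\alpha(Q_i,Q_k),\qquad D=\max_kQ_k-\min_kQ_k .$$
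Use $Q_1,\dots,Q_m$ as thresholds, and assign each $x$ to the first $i\ge1$ that minimizes $\ell_\alpha(Q_i,Q(x))$. By (4), the excess risk of this pair is at most $\mathbb E[c_0\mid Q_1,\dots,Q_m]$. Hence $\mathcal E_m\le\mathbb Ec_0$.

Sort the $m+1$ points, breaking ties arbitrarily. Each point but the last can use its successor as a threshold, and these costs add up to $\alpha D$. The last point costs at most $(1-\alpha)D$. So $\sum_kc_k\le D$. Also $D^2\le2\sum_k(Q_k-\mathbb EQ_0)^2$, by keeping only the two extreme points in the sum. Since the $c_k$ have the same law,
$$\mathcal E_m\le\mathbb Ec_0\le\frac{\mathbb ED}{m+1}\le\frac{\sqrt{2(m+1)\sigma^2}}{m+1}=\sigma\sqrt{\frac2{m+1}}.\qquad∎$$

**Proof of Theorem 3.7.** We use Hoeffding's lemma (Hoeffding, 1963) in the following form. If $Z$ is the centered average of $n$ independent variables, each with values in an interval of length one, then $\mathbb Ee^{\theta Z}\le e^{\theta^2/(8n)}$ for all real $\theta$.

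For $A\subseteq\{1,\dots,m\}$ and $t\in[0,1]$, define
$$Z_t(h,A)=(\mathbb E_n-\mathbb E)\Big[\psi_t(S)\sum_{i\in A}h^i(X)\Big].$$
The expression in brackets lies in $[\alpha-1,\alpha]$, and it changes by at most $d(h,g)$ when $h$ is replaced by $g$. For $\boldsymbol q\in[0,1]^m$, identity (1) with $r=0$ gives
$$Z(h,\boldsymbol q):=(\mathbb E_n-\mathbb E)\Big[\sum_ih^i(X)\,\ell_\alpha(q_i,S)-\ell_\alpha(0,S)\Big]=\int_0^1Z_t\big(h,\{i:q_i>t\}\big)\,dt .$$
Let $g$ range over a fixed $1/n$-net of $\mathcal H$ of size $N$, and $A$ over all $2^m$ subsets. For every $h\in\mathcal H$ and $\boldsymbol q\in[0,1]^m$ we obtain
$$|Z(h,\boldsymbol q)|\le W+\frac2n,\qquad W:=\int_0^1\max_{g,A}|Z_t(g,A)|\,dt.\tag{5}$$

We bound $W$ by the usual exponential-moment estimate for a finite maximum (Boucheron et al., 2013, Section 2.5). For $\theta>0$, Jensen's inequality in $t$ and Hoeffding's lemma give
$$\mathbb Ee^{\theta W}\le\int_0^1\sum_{g,A}\mathbb E\big[e^{\theta Z_t(g,A)}+e^{-\theta Z_t(g,A)}\big]\,dt\le2^{m+1}Ne^{\theta^2/(8n)} .$$
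Put $K=\ln(2^{m+1}N/\delta)$, and note that $K>1$. By Markov's inequality with $\theta=\sqrt{8nK}$, we have $W\le\sqrt{K/(2n)}$ with probability at least $1-\delta$.

On this event, the minimality in (2) and the bound (5) show that every $h\in\mathcal H$ and $\boldsymbol q\in[0,1]^m$ satisfy
$$\mathcal E(h^*,\boldsymbol q^*)-\mathcal E(h,\boldsymbol q)\le Z(h,\boldsymbol q)-Z(h^*,\boldsymbol q^*)\le\sqrt{\frac{2K}n}+\frac4n\le6\sqrt{\frac Kn}.$$
The infimum of $\mathcal E(h,\boldsymbol q)$ over these pairs is $\mathcal E_m+\lambda_{\mathcal H}$, by Remark 2.1. Theorem 3.5 now gives the risk bound, and Proposition 3.4 gives the MSCE bound. ∎

**Proof of Corollary 3.8.** We have $\sqrt{2/(m+1)}\le2/\sqrt m$. If $n\ge3$, then $B\ge m\ln2$ for both choices of $B$, because a sup-norm ball of radius $1/n$ contains at most one of the $2^m$ vertices of the cube. The risk bound then follows from Theorem 3.7. If $n\le2$, the claimed bound is at least $10\sqrt{(\ln2)/2}>1$, while $\mathcal E(h^*,\boldsymbol q^*)\le1$ by (4). In both cases Proposition 3.4 gives the MSCE bound. ∎
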